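# Benign Overfitting in Sobolev Spaces by Renorming

Claude

*Autonomous unpublished manuscript*

## Abstract

In a range of parameters, every approximately norm-minimizing interpolator of noisy data in $W^{k,p}$ is known to overfit harmfully, so no choice of equivalent norm can help. We ask whether harmful overfitting is always a property of the space in this sense, and show that it is not. Let $1\le k<d$, with $p>2d$ if $k=1$ and $p>d$ if $k\ge2$. For suitable $q$, adding an arbitrarily small multiple of $\|D^kf\|_{L^q}$ to the Sobolev norm makes the exact minimum-norm interpolator consistent. The dimension is fixed, and the norm depends on neither the data nor the sample size. The limit is the Bayes predictor for the loss $|\hat y-y|^{d/k}$. For $k=1$ we prove polynomial rates, and in the plane we reach the minimax rate up to logarithms. Below these thresholds for $p$, no equivalent norm is consistent. The proof shows that the closest pairs of training points tune the width of the spikes that absorb the noise.

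## 1 Introduction

Minimum-norm interpolation is the standard model of a learner that fits noisy labels exactly. In fixed dimension, the known results for Sobolev norms are negative. Karhadkar, Sietsema, Needell and Montúfar (2026) give a constant lower bound on the excess risk in $W^{k,p}(\mathbb R^d)$ for $d/p<k<1.5d/p$. It applies to every interpolator whose norm is within a constant factor of the minimum.

The exact minimizer of any equivalent norm is such an interpolator. Their theorem is therefore a statement about the Banach space, whichever norm it carries. This suggests a question: *can a Sobolev space be given one fixed equivalent norm whose minimum-norm interpolator overfits benignly?*

### Our contributions

We answer the question with the norm $\|f\|_{W^{k,p}}+\tau\|D^kf\|_{L^q}$, where $\tau>0$ is arbitrary and $1<q<d/k$.

- Above an explicit threshold in $p$, the sign of one exponent decides whether the minimizer is consistent or collapses to a polynomial (Theorem 3.5). It is consistent whenever $q$ is close to $d/k$.
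- The interpolation problem involves no loss function, yet its solution asymptotically minimizes the risk for $|\hat y-y|^{d/k}$. This exponent depends on neither $p$ nor $q$.
- For $k=1$ the squared error decays polynomially (Theorem 3.6). For $d=2$ it can decay at the minimax rate $n^{-1/2}$, up to logarithms (Corollary 3.7).
- The threshold in $p$ is sharp, and for $k=1$ the added term is indispensable (Proposition 3.8).

**Organization:** Section 2 discusses earlier work and Section 3 states the results. Section 4 presents the supporting lemmas, and Section 5 derives the main theorem from them. The appendices contain the remaining proofs.

## 2 Related work

Rakhlin and Zhai (2019) and Buchholz (2022) proved that interpolation with certain Sobolev kernels is inconsistent. Haas et al. (2023) extended this to estimators of comparable norm, and Karhadkar et al. (2026) to $p\neq2$. Li, Zhang and Lin (2024) ruled out polynomial rates for a broad class of fixed kernels.

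The closest positive result is also due to Haas et al. (2023). Their "spiky-smooth" kernels achieve nearly optimal rates, but the kernel changes with $n$. The interpolators of Belkin, Rakhlin and Tsybakov (2019) likewise use a tuned bandwidth. The Hilbert kernel estimate (Devroye, Györfi and Krzyżak, 1998) needs no tuning, but it is a local average. Fixed kernels with barely summable spectra can be benign, with slow convergence (Mallinar et al., 2022; Barzilai and Shamir, 2024). Benign overfitting for non-Euclidean norms has been studied in linear regression of growing dimension (Donhauser et al., 2022; Kur and Bizeul, 2026; Barzilai and Shamir, 2026). We know of no earlier fixed equivalent norm on $W^{k,p}$ with a consistent minimum-norm interpolator.

Several known ideas enter our argument. An unsquared norm calibrates its own weight, as in the square-root lasso (Belloni, Chernozhukov and Wang, 2011). Subcritical gradient energies produce spikes (El Alaoui et al., 2016). Many small constraints add up to a capacity term, as in the homogenization of perforated domains (Cioranescu and Murat, 1982; Ansini and Braides, 2002; Giunti, Höfer and Velázquez, 2018). From that literature we borrow cell problems and the separate treatment of clusters. Talwai and Simchi-Levi (2024) use obstacles of prescribed capacity for regression. Here the capacity is set by close pairs of inputs, which are a source of catastrophic overfitting in Joshi, Vardi and Srebro (2023).

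## 3 Setup and main result

Let $\Omega\subset\mathbb R^d$ be bounded, open and convex. Fix an integer $1\le k<d$, put $m=d/k$, and fix $1<q<m<p<\infty$ and $\tau>0$. On $W^{k,p}(\Omega)$ define

$$
A(f)=\Big(\int_\Omega|f|^p+|D^kf|^p\Big)^{1/p},\qquad V(f)=\|D^kf\|_{L^q(\Omega)},\qquad N=A+\tau V .
$$

Here $A$ is a standard Sobolev norm, and Hölder's inequality gives $A\le N\le(1+C\tau)A$. Given i.i.d. samples $(x_i,y_i)\sim\mu$, let

$$
\hat f=\operatorname{argmin}\{N(f): f(x_i)=y_i\text{ for all }i\le n\}.
$$

The minimizer exists and is unique, by reflexivity and strict convexity.

The results also apply to $W^{k,p}(\mathbb R^d)$. If $E$ is a bounded linear extension operator, then $N(f|_\Omega)+\|f-E(f|_\Omega)\|_{W^{k,p}(\mathbb R^d)}$ is an equivalent norm on that space, and its minimizer is $E\hat f$.

**Notation:** We write $q'=q/(q-1)$, and $\mathcal P$ for the polynomials of degree less than $k$. Constants $c,C$ may depend on the fixed parameters but not on $n$. "W.h.p." means with probability tending to one. We write $X\lessapprox Y$ if w.h.p. $X\le(\log n)^CY$, simultaneously over any indices or scales involved. We write $X\approx Y$ if this holds in both directions, and $\tilde O(Y)$ for a quantity whose absolute value is $\lessapprox Y$.

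### 3.1 Assumptions on the data distribution

**Assumption 3.1 (Inputs).** The marginal $\mu_x$ has a density on $\Omega$ that lies between two positive constants.

**Assumption 3.2 (Tails).** Almost surely, $\mathbb P(|y|\ge z\mid x)\le2e^{-z^2/C_y^2}$ for all $z\ge0$.

**Assumption 3.3 (Noise).** Almost surely, $\operatorname{Var}(y\mid x)\ge\sigma^2>0$.

**Assumption 3.4 (Target).** The function $g(x)=\operatorname{argmin}_z\mathbb E[|y-z|^m\mid x]$ belongs to $W^{k,p}(\Omega)$.

If $d=2k$, or if the noise is conditionally symmetric, then $g$ is the regression function $\mathbb E[y\mid x]$.

### 3.2 Main theorem

Set

$$
(p_k,\nu)=\begin{cases}(2d,\ 1/d-2/p),&k=1,\\ (d,\ 1/d-1/p),&k\ge2,\end{cases}
\qquad b=\frac{\nu(p-1)}{k(p-1)-d/q'},\qquad \theta=\frac{kq}d-b(d-kq).
$$

The denominator of $b$ is positive because $q<m<p$, so $b>0$ exactly when $p>p_k$. We measure error by

$$
\operatorname{err}(f)=\int\min(1,|f-g|^2)\,d\mu_x .
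$$

**Theorem 3.5.** *Suppose that Assumptions 3.1–3.4 hold and $p>p_k$.*

1. *If $\theta>0$, then $\operatorname{err}(\hat f)\to0$ in probability.*
2. *If $\theta<0$, then $\inf_{P\in\mathcal P}\|\hat f-P\|_{L^q(\Omega)}\to0$ in probability.*

Since $\theta\to1$ as $q\uparrow m$, every $p>p_k$ admits a consistent norm. In case 1 the excess risk vanishes for every bounded continuous loss whose Bayes predictor is $g$. For $k=1$ no truncation of the error is needed.

**Theorem 3.6.** *Under the same assumptions, let $k=1$, $p>2d$ and $a=(d-q)/(q-1)$. Then*

$$
\|\hat f-g\|_{L^2(\mu_x)}^2\lessapprox n^{-\theta}+n^{-b\min(a,d)}.
$$

**Corollary 3.7.** *Let $d=2$, $k=1$ and $p\ge8$. There is $q\in(4/3,3/2)$, depending only on $p$, such that under Assumptions 3.1–3.4,*

$$
\|\hat f-\mathbb E[y\mid x]\|_{L^2(\mu_x)}^2\lessapprox n^{-1/2}.
$$

No estimator improves on $n^{-1/2}$ uniformly, even over Lipschitz regression functions (Stone, 1982). The next statement shows the limits of the phenomenon.

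**Proposition 3.8.** *Under Assumptions 3.1–3.4, let $f$ be either*

1. *a minimum-norm interpolator for any fixed equivalent norm on $W^{k,p}(\Omega)$, where $m<p<p_k$; or*
2. *the minimum-norm interpolator for $A$, where $k=1$, $p>d$ and the labels are bounded.*

*For each $\eta>0$ there is $c>0$ such that $\liminf_n\mathbb P(\operatorname{err}(f)\ge c)\ge1-\eta$.*

## 4 Proof overview and supporting results

The argument has three steps.

1. The closest pairs make $A(\hat f)$ much larger than the other points require. The marginal cost of $p$-energy elsewhere is then tiny.
2. The term $V$ takes over and squeezes the interpolator into narrow spikes, whose width we compute.
3. By scaling, a spike of height $H$ costs a multiple of $|H|^m$. The background beneath the spikes must therefore nearly minimize the empirical $|\cdot|^m$ risk.

Throughout, put

$$
h=n^{-1/d},\quad \ell=h\log n,\quad \delta_i=\min_{j\ne i}|x_i-x_j|,\quad \varepsilon_i=y_i-g(x_i),\quad M=1+\max_i|y_i|+\|g\|_\infty .
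$$

Fix a smooth function $\chi$ supported in the open unit ball, with $\chi(0)=1$.

### 4.1 The closest pairs determine the norm

A *cell* is a cube of the grid of side $h$ that lies in $\Omega$. A pair of sample points is *discordant* if their labels differ by at least $\sigma/2$. A cell is discordant if it contains such a pair.

**Lemma 4.1.** *For each fixed $c_0>0$, the following hold w.h.p.*

1. *$M\le C\sqrt{\log n}$, and every ball of radius $\ell$ contains $\lessapprox1$ sample points.*
2. *$\#\{i:\delta_i<sh\}\lessapprox ns^d$ for all $s\in(0,1]$. In particular, $\min_i\delta_i\gtrapprox h^2$.*
3. *Every ball of radius $c_0\ell$ in $\Omega$ contains a discordant cell, and a point $x_i$ with $\delta_i\ge h$ and $|\varepsilon_i|\ge\sigma/2$.*
4. *At least $cn$ cells are discordant, and some discordant pair is at distance at most $h^2\log n$.*

From here through Section 5, assume $p>p_k$. Write $\hat A=A(\hat f)$ and $\hat V=V(\hat f)$.

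**Lemma 4.2.** *We have $h^k\hat A=n^{\nu+o_P(1)}$, and $h\hat A\approx n^\nu$ if $k=1$. W.h.p., $\hat V\ge n^{-C}$.*

### 4.2 The width of the spikes

Define $L>0$ by

$$
L^{p-q}=\frac{\tau p}{q}\,\hat A^{p-1}\hat V^{1-q},\tag{1}
$$

and put

$$
F(\xi)=|\xi|^q+L^{q-p}|\xi|^p,\qquad J(f;U)=\int_U\big(F(D^kf)+L^{q-p}|f|^p\big),\qquad J(f)=J(f;\Omega).
$$

With $L$ held fixed, the derivative of $J$ at $\hat f$ is a positive multiple of the derivative of $N$. Since $J$ is convex, **$\hat f$ minimizes $J$ among interpolators**. Lemma 4.2 and $\hat V\le C\hat A$ give $n^{-C}\le L\le n^C$ and $J(\hat f)\le n^C$ w.h.p.

The spike width, the relative width and the total spike energy are, respectively,

$$
r=L^{-1/k},\qquad t=r/h,\qquad \kappa=nr^{d-kq}=L^qt^d=h^{-kq}t^{d-kq}.
$$

The closest pairs carry far more energy than $\kappa$, so we must remove them before comparing energies. For $s\in(0,1]$, let $Z_s$ consist of the points of $\Omega$ within $\ell\log^2n$ of some $x_i$ with $\delta_i<sh$. Lemma 4.1 gives $|Z_s|\lessapprox s^d$.

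**Lemma 4.3.** *W.h.p., for all $s\in(0,1]$ and all $w\in W^{k,p}(\Omega)$ with $w(x_i)=y_i$ whenever $\delta_i\ge sh$,*

$$
J(\hat f;\Omega\setminus Z_s)\le J(w)+CJ(w;Z_s)+L^q|Z_s|+e^{-c\log^2n}.
$$

This estimate lets us solve (1).

**Lemma 4.4.** *We have $\hat V^q\approx\kappa$, $t=n^{-b+o_P(1)}$ and $\kappa=n^{\theta+o_P(1)}$. If $k=1$, then $t\approx n^{-b}$ and $\kappa\approx n^\theta$.*

### 4.3 The cost of a spike

Let $\Phi(\xi)=|\xi|^q+|\xi|^p$ and

$$
c_*=\inf\Big\{\int_{\mathbb R^d}\Phi(D^kv):v\in C_c^\infty(\mathbb R^d),\ v(0)=1\Big\}.
$$

Put $v_H(x)=Hv\big(x/(r|H|^{1/k})\big)$, with $v_0=0$. A change of variables gives

$$
\int F(D^kv_H)=\frac\kappa n|H|^m\int\Phi(D^kv).\tag2
$$

The matching lower bound needs no boundary condition. Let $\Lambda_T(z)=\min(|z|^m,T)$, and let $\Pi_U$ be the $L^2(U)$-projection onto $\mathcal P$.

**Lemma 4.5.** *We have $c_*>0$. For all $T,\eta>0$, every sufficiently large ball $B$ centered at $0$ satisfies*

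$$
\int_B\Phi(D^kv)\ge c_*\Lambda_T\big(v(0)-\Pi_Bv(0)\big)-\eta\qquad\text{for all }v\in W^{k,p}(B).
$$

## 5 Proof of the main theorem

*Proof of Theorem 3.5.* If $\theta<0$, Lemma 4.4 gives $\hat V\to0$ in probability, and part 2 follows from Poincaré's inequality. Now let $\theta>0$. W.h.p., $\kappa\ge n^c$ and $t\le n^{-c}$. Fix $s=t^{1+d/(2kp)}$.

**Upper bound on the energy.** Given $\eta>0$, choose $v$ admissible for $c_*$ with $\int\Phi(D^kv)\le c_*+\eta$. Define

$$
w=g+\sum_{\delta_i\ge r\log n}v_{\varepsilon_i}(\cdot-x_i)+\sum_{sh\le\delta_i<r\log n}\varepsilon_i\,\chi\Big(\frac{2(\cdot-x_i)}{sh}\Big).
$$

Since $M\le C\sqrt{\log n}$, the $i$-th summand is supported in $B(x_i,\delta_i/2)$ for large $n$. These balls are disjoint, so $w$ is admissible in Lemma 4.3. The following contributions are all $o(\kappa)$ w.h.p.

- The energy $J(g)$ is $O(1)$, and the zeroth-order terms are $O(L^{q-p}M^p)$.
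- The second sum has $\lessapprox nt^d$ terms. Each has energy $\lessapprox(\kappa/n)(s/t)^{d-kp}\le(\kappa/n)t^{-d/2}$.
- By Lemma 4.1(1,2), only $\lessapprox ns^d$ terms of the first sum meet $Z_s$. Each has energy $\lessapprox\kappa/n$.
- We have $L^q|Z_s|\lessapprox\kappa(s/t)^d$.

Apply Lemma 4.3, the identity (2), the law of large numbers and the inequality $J(f_1+f_2)\le(1+\eta)J(f_1)+C_\eta J(f_2)$. Since $\eta$ is arbitrary,

$$
J(\hat f;\Omega\setminus Z_s)\le\kappa\big(c_*\mathbb E|\varepsilon_1|^m+o_P(1)\big).\tag3
$$

**Lower bound on the energy.** Consider the cubes $Q\subset\Omega$ of the grid of side $\ell$. They cover all of $\Omega$ except a set of volume $O(\ell)$. Let $P=\Pi_Q\hat f$ on each cube, and $P=0$ elsewhere. By Poincaré's inequality and Lemma 4.4,

$$
\sum_Q\|\hat f-P\|_{L^1(Q)}\le C\ell^k\hat V\lessapprox t^{(d-kq)/q}\le n^{-c}.\tag4
$$

Put $\rho=h/\log n$ and $B_i=B(x_i,\rho)$. Call $i$ *regular* if $\delta_i\ge2\rho$, the ball $B_i$ lies in one of the cubes, and $B_i\cap Z_s=\emptyset$. All but $o_P(n)$ indices are regular. For the first two conditions this follows from Markov's inequality, and for the third from Lemma 4.1(1,2).

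The regular balls are disjoint. For regular $i$, the number $u_i=\Pi_{B_i}\hat f(x_i)$ satisfies

$$
|u_i-P(x_i)|\le C\rho^{-d}\int_{B_i}|\hat f-P|.
$$

Hence (4) gives $n^{-1}\sum_{i\text{ regular}}|u_i-P(x_i)|=o_P(1)$.

Fix $T$. Since $\rho/r\to\infty$, Lemma 4.5 applied to $\hat f(x_i+r\,\cdot)$ gives

$$
J(\hat f;B_i)\ge\frac\kappa n\big(c_*\Lambda_T(y_i-u_i)-o(1)\big)
$$

uniformly over regular $i$. Sum these bounds and compare with (3). Because $\Lambda_T$ is bounded and Lipschitz,

$$
\frac1n\sum_{i=1}^n\Lambda_T(y_i-P(x_i))\le\mathbb E|\varepsilon_1|^m+o_P(1).\tag5
$$

**Passing to the population.** The function $P$ lies in a deterministic vector space of dimension $O(n/\log^dn)$. As $P$ ranges over this space and $z$ over $\mathbb R$, the sets $\{(x,y):|y-P(x)|>z\}$ form a class of VC dimension $O(n/\log^dn)$, since each is a union of two half-spaces in the corresponding features.

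The expected uniform deviation of empirical from true probabilities is at most $C\sqrt{\mathrm{VC}/n}$ (Vershynin, 2018, Section 8.3), which tends to zero. Integrating over $z$ and using (4) and (5), we obtain, for every $T$,

$$
\int\Lambda_T(y-\hat f(x))\,d\mu\le\mathbb E|\varepsilon_1|^m+o_P(1).\tag6
$$

Fix $\eta>0$. For $T\le\infty$, set

$$
\mathcal L_T(z;x)=\mathbb E[\Lambda_T(y-z)\mid x],\qquad G_T(x)=\inf_{|z-g(x)|\ge\eta}\mathcal L_T(z;x)-\inf_z\mathcal L_T(z;x).
$$

As $T\uparrow\infty$, both infima increase to their values at $T=\infty$, because the sublevel sets at any fixed level are nested and eventually compact. The infima are bounded uniformly in $x$, so they also converge in $L^1(\mu_x)$. By (6),

$$
\int_{\{|\hat f-g|\ge\eta\}}G_T\,d\mu_x\le\mathbb E|\varepsilon_1|^m-\int\inf_z\mathcal L_T(z;x)\,d\mu_x+o_P(1).
$$

Letting $n\to\infty$ and then $T\to\infty$ shows that $\int_{\{|\hat f-g|\ge\eta\}}G_\infty\,d\mu_x\to0$ in probability. Strict convexity of $|\cdot|^m$ gives $G_\infty>0$ almost everywhere. Thus $\mu_x(|\hat f-g|\ge\eta)\to0$ in probability, which proves part 1. ∎

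## 6 Conclusion

For $k<d$ and $p<p_k$, harmful overfitting is a property of the space $W^{k,p}$. For $p>p_k$, a norm arbitrarily close to the standard one has a consistent minimum-norm interpolator. In the plane this interpolator can be nearly minimax optimal, with nothing tuned to the sample size.

We have not settled the boundary cases $p=p_k$ and $\theta=0$, or the range $k\ge d$. For $k\ge2$ we prove convergence in measure only, so rates and unbounded losses remain open there.

## A Background on Sobolev spaces

Let $U$ be a cube of side $\ell$ in $\Omega$, or a set $\Omega\cap B(x,\ell)$ with $x\in\Omega$. Then $U$ is convex and contains a ball of radius $c\ell$. The averaged Taylor polynomial $P_v\in\mathcal P$ of $v$ satisfies

$$
|D^j(v-P_v)(x)|\le C\int_U|x-z|^{k-j-d}|D^kv(z)|\,dz,\qquad0\le j<k
$$

(Brenner and Scott, 2008, Chapter 4). With all norms taken over $U$, the inequalities of Young and Hölder give

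$$
\|D^j(v-P_v)\|_p\le C\ell^{k-j}\|D^kv\|_p,\qquad \|D^j(v-P_v)\|_\infty\le C\ell^{k-j-d/p}\|D^kv\|_p,\tag{A1}
$$

the second when $(k-j)p>d$. Splitting the integral at $|x-z|=\lambda$ gives, for every $\lambda>0$,

$$
\|v-P_v\|_\infty\le C\lambda^{k-d/p}\|D^kv\|_p+C\lambda^{k-d/q}\|D^kv\|_q.\tag{A2}
$$

Take $c_0$ small in Lemma 4.1(3). Equivalence of norms on $\mathcal P$ then gives

$$
\ell^j\|D^jP\|_\infty\le C\max\{|P(x_i)|:x_i\in U,\ \delta_i\ge h\},\qquad P\in\mathcal P.\tag{A3}
$$

Together, (A1) and (A3) yield two sampling inequalities of the kind in Narcowich, Ward and Wendland (2005). If $v(x_i)=0$ whenever $\delta_i\ge h$, then

$$
\|D^jv\|_p\le C\ell^{k-j}\|D^kv\|_p.\tag{A4}
$$

If $k\ge2$ and $p>d$, then every $v$ satisfies

$$
\|\nabla v\|_\infty\le C\ell^{-1}\max_i|v(x_i)|+C\ell^{k-1-d/p}\|D^kv\|_p.\tag{A5}
$$

## B Proofs from Section 4

*Proof of Lemma 4.1.* Part 1 follows from Assumption 3.2, Chernoff's bound and union bounds.

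For part 2, note that $\mathbb P(\delta_i<sh)\le Cs^d$. Thus w.h.p. no $\delta_i$ is below $h^3$. Apply Markov's inequality, with a factor $\log^2n$, at each of the $O(\log n)$ dyadic values $s\in[h^2,1]$.

For parts 3 and 4, Assumptions 3.2 and 3.3 give $\mathbb E[(y-z)^4\mid x]\le C\,\mathbb E[(y-z)^2\mid x]^2$ for all $z$. The Paley–Zygmund inequality then gives $\mathbb P(|y-z|\ge\sigma/2\mid x)\ge c$.

Replace $n$ by a Poisson variable of mean $n$, so that disjoint regions become independent. Each cell is discordant with probability at least $c$. It contains a discordant pair at distance at most $h^2\log n$ with probability at least $cn^{-1}\log^dn$. With probability at least $c$, a cubical block of $3^d$ cells contains exactly one point, which lies in its central cell and has $|\varepsilon_i|\ge\sigma/2$.

There are at least $cn$ cells. Each ball in part 3 contains one of $O(n)$ fixed cubes that hold $c\log^dn$ disjoint blocks. So parts 3 and 4 fail with probability at most $Cne^{-c\log^dn}$. Conditioning on the sample size being $n$ costs a factor $O(\sqrt n)$, which is harmless since $d\ge2$. ∎

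*Proof of Lemma 4.2.* Every interpolator $w$ satisfies $\hat A\le CA(w)$.

Let $k=1$. Disjoint bumps of radii $\min(\delta_i,h)/2$, as in Karhadkar et al. (2026), give an interpolator with

$$
A(w)^p\le C\sum_i|y_i|^p\min(\delta_i,h)^{d-p}.\tag{B1}
$$

Sum dyadically, using Lemma 4.1(2) and $p>2d$, to get $\hat A^p\lessapprox h^{2(d-p)}$. Morrey's inequality at the pair in Lemma 4.1(4) gives the reverse bound. Thus $h\hat A\approx n^\nu$.

Let $k\ge2$. The same pair forces $\|\nabla\hat f\|_\infty\gtrapprox h^{-2}$, so (A5) gives $h^k\hat A\gtrapprox n^\nu$. For the upper bound, let $I_i=\{j\ne i:|x_j-x_i|<2h\}$ and

$$
w(x)=\sum_iy_i\,\chi\Big(\frac{x-x_i}h\Big)\prod_{j\in I_i}\Big(1-\frac{\langle x-x_i,x_j-x_i\rangle}{|x_j-x_i|^2}\Big).
$$

This function interpolates. After rescaling by $h$, the $j$-th factor has $C^k$ norm at most $Ch/|x_j-x_i|$ on the unit ball. At most $2^{|I_i|}$ summands are nonzero at any point of $B(x_i,h)$. Hence

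$$
A(w)^p\le Ch^{d-kp}\sum_i|y_i|^pW_i^p,\qquad W_i=\prod_{j\in I_i}\frac{Ch}{|x_j-x_i|}.\tag{B2}
$$

For $0<u<d$, independence given $x_i$ yields

$$
\mathbb EW_i^u\le(1+C_u/n)^n\le e^{C_u}.\tag{B3}
$$

Therefore $\sum_iW_i^p\le(\sum_iW_i^u)^{p/u}\lessapprox n^{p/u}$, and $h^k\hat A\lessapprox n^{1/u-1/p}$. Let $u\uparrow d$.

Finally, w.h.p. every cube $Q\subset\Omega$ of side $\ell$ satisfies

$$
\|\hat f-P\|_{L^\infty(Q)}\ge\sigma/8\qquad\text{for all }P\in\mathcal P.\tag{B4}
$$

Otherwise (A3) gives $|\nabla P|\le CM/\ell$ on $Q$. Then $P$ varies by $O(M/\log n)=o(1)$ on a discordant cell in $Q$, where it must vary by at least $\sigma/4$. Now (B4) and (A2), with $\lambda$ a sufficiently large negative power of $n$, give $\hat V\ge n^{-C}$. ∎

*Proof of Lemma 4.3.* We use the hole-filling device of Widman (1971). If $Z_s$ is empty, the claim is minimality. Otherwise let $U_j$ be the $j\ell$-neighborhood in $\Omega$ of $\{x_i:\delta_i<sh\}$, and put $E_j=J(\hat f;\Omega\setminus U_j)$.

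For $1\le j\le\log^2n-2$, choose a cutoff $\phi$ that equals $1$ on $U_j$ and $0$ off $U_{j+1}$, with $|D^i\phi|\le C\ell^{-i}$. The function $\tilde f=w+\phi(\hat f-w)$ interpolates and equals $\hat f$ on $U_j$. Minimality gives

$$
E_j\le J(w)+J(\tilde f;U_{j+1}\setminus U_j).
$$

Cover the last set by boundedly overlapping balls of radius $\ell$ centered in it, and apply (A4) to $\hat f-w$ on each. The Leibniz rule and $|\xi|^q\le L^q+L^{q-p}|\xi|^p$ give

$$
E_{j+2}\le E_j\le G+C(E_{j-1}-E_{j+2}),\qquad G=J(w)+CJ(w;Z_s)+L^q|Z_s|.
$$

Thus $E_{j+2}-G\le\frac C{C+1}(E_{j-1}-G)$. Iterate $\lfloor\frac13\log^2n\rfloor$ times and use $E_0\le n^C$. ∎

*Proof of Lemma 4.4.* Put $t_1=\min(t,1)$. For $s\le t_1$, apply Lemma 4.3 with $w=\sum_{\delta_i\ge sh}y_i\chi(2(\cdot-x_i)/(sh))$. Since $(sh)^{-k}\ge L$,

$$
J(\hat f;\Omega\setminus Z_s)\lessapprox L^{q-p}s^d(sh)^{-kp}.\tag{B5}
$$

For $s\le t_1/2$, Hölder's inequality and $|Z_{2s}|\lessapprox s^d$ then give

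$$
\int_{Z_{2s}\setminus Z_s}|D^k\hat f|^q\lessapprox h^{-kq}s^{d-kq}.
$$

These bounds are summable over $s=2^{-j}t_1$ because $kq<d$, and $Z_s$ is eventually empty. On $\Omega\setminus Z_{t_1}$, use (B5) directly if $t\le1$, and together with Hölder's inequality if $t>1$. We obtain

$$
(h^k\hat V)^q\lessapprox t_1^{d-kq}\le1.\tag{B6}
$$

Equation (1) can be written as

$$
t^{-k(p-q)}=\frac{\tau p}q(h^k\hat A)^{p-1}(h^k\hat V)^{1-q}.\tag{B7}
$$

Since $\nu>0$, Lemma 4.2 and (B6) imply $t\le n^{-c}$ w.h.p. So $t_1=t$ and $\hat V^q\lessapprox\kappa$.

Only $\lessapprox nt^d$ grid cubes of side $\ell$ meet $Z_t$, so $\gtrapprox n$ such cubes in $\Omega$ avoid it. By (B5) with $s=t$, at least half of these satisfy $\int_Q|D^k\hat f|^p\lessapprox r^{d-kp}$. On each of them, apply (A2) and (B4) with $\lambda=r/\log^Cn$ and $C$ large. The first term in (A2) is at most $\sigma/16$, so $\int_Q|D^k\hat f|^q\gtrapprox r^{d-kq}$. Summing gives $\hat V^q\gtrapprox\kappa$.

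Substituting $\hat V^q\approx\kappa$ in (B7) yields $t^{-k(p-1)+d/q'}\approx(h^k\hat A)^{p-1}$. Lemma 4.2 completes the proof. ∎

*Proof of Lemma 4.5.* For $v\in C_c^\infty$,

$$
|v(0)|\le C\int|z|^{k-d}|D^kv|\le C(\|D^kv\|_p+\|D^kv\|_q),
$$

so $c_*>0$. By scaling, every such $v$ satisfies $\int\Phi(D^kv)\ge c_*|v(0)|^m$.

Suppose that functions $v_j$ violate the lemma on balls $B_j$ whose radii tend to infinity. We may assume $\Pi_{B_j}v_j=0$. Their energies are at most $c_*T$. The scale-invariant Sobolev–Poincaré inequality therefore bounds $v_j$ in $L^{q^*}(B_j)$, where $1/q^*=1/q-k/d$. A subsequence converges locally uniformly, and weakly in $W^{k,p}_{\rm loc}$, to some $v\in L^{q^*}(\mathbb R^d)$ with

$$
\int\Phi(D^kv)\le c_*|v(0)|^m-\eta.
$$

Let $\phi_R$ be a standard cutoff between radii $R$ and $2R$. On that annulus, for $u\in\{q,p\}$, rescaling to unit size gives

$$
\|D^k(\phi_Rv)\|_u\le C\big(\|D^kv\|_u+R^{d/u-d/q}\|v\|_{q^*}\big)\to0.
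$$

Cutting off and mollifying thus approximates both the energy of $v$ and its value at $0$ by those of functions in $C_c^\infty$. This is a contradiction. ∎

## C Proofs of Theorem 3.6 and Corollary 3.7

*Proof of Theorem 3.6.* Here $m=d$ and $r=1/L$. Truncation does not increase $N$, so $|\hat f|\le M$. Put $\Delta=\kappa^{-1}+t^{\min(a,d)}$. By Lemma 4.4, it suffices to prove $\|\hat f-g\|_2^2\lessapprox\Delta$. The identity $h\kappa^{1/q}=t^{a/q'}$ gives

$$
h\le h(\kappa\Delta)^{1/q}\le\Delta.\tag{C1}
$$

**Step 1: Good points.** Let $r_0=hn^{-b}\approx r$ and $\rho_i=\frac14\min(\delta_i,\operatorname{dist}(x_i,\partial\Omega),h)$. Call $i$ *good* if $\rho_i\ge r_0$, and *bad* otherwise. This depends only on the inputs. We write $\sum'$ for sums over good indices.

For good $i$, let $B_i=B(x_i,\rho_i)$, and let $[v]_i$ denote the mean of $v$ on $\partial B_i$. The doubled balls $2B_i$ are disjoint, lie in $\Omega$, and avoid the $2r_0$-neighborhood of the bad points. Put

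$$
\Gamma_i=\int_{\Omega\cap B(x_i,h)}|\nabla g(x)|\,|x-x_i|^{1-d}dx.
$$

We have $\mathbb E\Gamma_i\le Ch$ and $\mathbb P(\rho_i<sh)\le C(s^d+h)$ for $s\le1$. Markov's inequality gives

$$
\frac1n\sum_i\Big(\Gamma_i+\min\big(1,(r_0/\rho_i)^a\big)\Big)\lessapprox\Delta.\tag{C2}
$$

In particular, there are $\lessapprox n\Delta$ bad points.

**Step 2: The optimal spike.** Define $\zeta(s)>0$ by $q\zeta^{q-1}+p\zeta^{p-1}=s^{1-d}$. Then $\zeta(s)\le\min(s^{-a-1},s^{-(d-1)/(p-1)})$, so $\Psi(s)=\int_s^\infty\zeta$ is finite at $0$. For $0<|H|\le2M$, put

$$
\alpha=|H|/\Psi(0),\qquad\psi_H(x)=\operatorname{sgn}(H)\,\alpha\,\Psi\big(|x|/(\alpha r)\big),
$$

and let $\psi_0=0$. Then $\psi_H(0)=H$, and for a constant $c_1>0$,

$$
\int F(\nabla\psi_H)=c_1\frac\kappa n|H|^d,\qquad\Theta_H:=DF(\nabla\psi_H)=-\operatorname{sgn}(H)\,\alpha^{d-1}\frac\kappa n\frac{x}{|x|^d},
$$

$$
|\psi_H(x)|+|x||\nabla\psi_H(x)|\lessapprox\min\big(1,(r/|x|)^a\big).\tag{C3}
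$$

When working on $B_i$, we place the origin at $x_i$. Integration along rays gives

$$
\int_{B_i}\frac x{|x|^d}\cdot\nabla v=|\mathbb S^{d-1}|\big([v]_i-v(x_i)\big).\tag{C4}
$$

Take $H=H_i=y_i-[\hat f]_i$, and define on $B_i$

$$
\mathcal E=F(\nabla\hat f)-F(\nabla\psi_H)-\Theta_H\cdot\nabla(\hat f-\psi_H)\ge0.
$$

By (C4) and convexity of $F$,

$$
\int_{B_i}\Theta_H\cdot\nabla(\hat f-\psi_H)=\int_{\mathbb R^d\setminus B_i}\Theta_H\cdot\nabla\psi_H\ge\int_{\mathbb R^d\setminus B_i}F(\nabla\psi_H).
$$

Consequently,

$$
\int_{B_i}F(\nabla\hat f)\ge c_1\frac\kappa n|H_i|^d+\int_{B_i}\mathcal E.\tag{C5}
$$

Dropping the nonnegative contribution of the $p$-th power to $\mathcal E$ and using Young's inequality, we also get

$$
|\nabla\hat f|\le C\big(\mathcal E^{1/q}+|\nabla\psi_{H_i}|\big)\quad\text{on }B_i.\tag{C6}
$$

**Step 3: A competitor.** Let $\varphi(x)=2M(1-\operatorname{dist}(x,\{\text{bad points}\})/r_0)_+$. Outside the good balls, let $\tilde f$ be $\hat f$ clipped to $[g-\varphi,g+\varphi]$. On $B_i$, let

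$$
\tilde f=g+\psi_{\varepsilon_i}-[\psi_{\varepsilon_i}]_i\,|x|/\rho_i.
$$

Then $\tilde f\in W^{1,p}(\Omega)$ interpolates, $|\tilde f|\le CM$, and $\tilde f=\hat f$ on $Y=\{|\hat f-g|<\varphi\}$.

On $B_i$, use $F(\xi+\xi')\le F(\xi)+C|DF(\xi)||\xi'|+CF(\xi')$ with $\xi=\nabla\psi_{\varepsilon_i}$. By (C3) and the identity $(a+1)q=a+d$,

$$
\int_{B_i}F(\nabla\tilde f)\le\frac\kappa n\Big(c_1|\varepsilon_i|^d+\tilde O\big(\Gamma_i+(r/\rho_i)^a\big)\Big)+C\int_{B_i}F(\nabla g).
$$

Outside $Y$ and the good balls, $|\nabla\tilde f|\le|\nabla g|+|\nabla\varphi|$. Each bad point contributes $\lessapprox\kappa/n$ to $\int F(\nabla\varphi)$. The term $\int F(\nabla g)$ and the zeroth-order term are $\lessapprox1\le\kappa\Delta$.

Cancel the integrals over $Y$ in $J(\hat f)\le J(\tilde f)$. With (C2) and (C5), this gives

$$
\frac{c_1}n\sum\nolimits'\big(|H_i|^d-|\varepsilon_i|^d\big)+\frac{\mathcal D}\kappa\lessapprox\Delta,\qquad
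\mathcal D=\sum\nolimits'\int_{B_i}\mathcal E+\int_{\Omega\setminus(Y\cup\bigcup B_i)}|\nabla\hat f|^q.\tag{C7}
$$

**Step 4: The background.** Multiply $\hat f-g$ by a cutoff that is $0$ within $r_0$ of the bad points, is $1$ beyond $2r_0$, and has slope at most $1/r_0$. Then redefine it in each $B_i$ by extension from the annulus $2B_i\setminus B_i$: subtract the annular mean, reflect, cut off, and add the mean back. By Poincaré's inequality on the annuli, the resulting function $v$ satisfies

$$
|v|\le2M,\qquad[v]_i=[\hat f-g]_i,\qquad\|\nabla v\|_q^q\le C\mathcal D+\tilde O(\kappa\Delta).
$$

By (C4), $H_i=\varepsilon_i-[v]_i+O(\Gamma_i)$. Put $\xi_i=|\varepsilon_i|^{d-2}\varepsilon_i$. Convexity of $z\mapsto z^{d/2}$ gives

$$
|\varepsilon_i-z|^d\ge|\varepsilon_i|^d-d\,\xi_iz+\tfrac d2|\varepsilon_i|^{d-2}z^2.
$$

Hence (C7) and (C2) imply

$$
\frac1n\sum\nolimits'|\varepsilon_i|^{d-2}[v]_i^2+\frac{\mathcal D+\|\nabla v\|_q^q}\kappa\lessapprox\Delta+|S|,\qquad S=\frac1n\sum\nolimits'\xi_i[v]_i.\tag{C8}
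$$

**Step 5: The noise term.** Extend $v$ by a bounded extension operator to $W_0^{1,q}(B)$, where $B\supset\overline\Omega$ is a fixed ball. Set

$$
K_i(x)=\frac{x-x_i}{|x-x_i|^d}\mathbf 1_{x\notin B_i},\qquad K=\frac1n\sum\nolimits'\xi_iK_i.
$$

Integration along rays gives $[v]_i=-|\mathbb S^{d-1}|^{-1}\int K_i\cdot\nabla v$. Therefore

$$
|S|\le C\|K\|_{L^{q'}(B)}\big(\|\nabla v\|_{L^q(\Omega)}+M\big).
$$

Given the inputs, the $\xi_i$ are independent and have uniformly bounded moments of each order. They are centered, by the definition of $g$. The Marcinkiewicz–Zygmund inequality bounds the conditional mean of $|K(x)|^{q'}$ by $Cn^{-q'}(\sum'|K_i(x)|^2)^{q'/2}$.

By Lemma 4.1(1), the points farther than $\ell$ from $x$ contribute $\lessapprox h^{2-2d}$ to the inner sum, and only $\lessapprox1$ points are nearer. Also $\int|K_i|^{q'}=C\rho_i^{-a}$. Markov's inequality and (C2) give

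$$
\kappa^{q'-1}\|K\|_{L^{q'}(B)}^{q'}\lessapprox\kappa^{q'-1}\Big(h^{q'}+n^{-q'}\sum\nolimits'\rho_i^{-a}\Big)=t^a+\frac1n\sum\nolimits'(r/\rho_i)^a\lessapprox\Delta.
$$

Thus $|S|\lessapprox\Delta^{1/q'}\big((\|\nabla v\|_q^q+1)/\kappa\big)^{1/q}$. Young's inequality absorbs the gradient into the left side of (C8), leaving

$$
\frac1n\sum\nolimits'|\varepsilon_i|^{d-2}[v]_i^2\lessapprox\Delta,\qquad\mathcal D+\|\nabla v\|_q^q\lessapprox\kappa\Delta.\tag{C9}
$$

**Step 6: The $L^2$ error.** Cover $\Omega$ by boundedly overlapping sets $U=\Omega\cap B(x,\ell)$ with $x\in\Omega$. By Lemma 4.1(3), each contains a good ball $B_i$ with $\rho_i=h/4$ and $|\varepsilon_i|\ge\sigma/2$. The Poincaré and trace inequalities give $\int_U|v-[v]_i|\lessapprox h\int_U|\nabla v|$. Since $v^2\le[v]_i^2+4M|v-[v]_i|$, summing over $U$ and using (C9) and (C1) yields $\|v\|_2^2\lessapprox\Delta$.

The remainder $w=\hat f-g-v$ is bounded by $4M$. Outside the good balls, it is supported on a set of volume $\lessapprox t^d$. It vanishes on each $\partial B_i$, so $\int_{B_i}|w|\le\int_{B_i}|x-x_i||\nabla w|$. By (C6), (C3), (C9) and (C1),

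$$
\sum\nolimits'\int_{B_i}|w|\lessapprox h\big(\mathcal D^{1/q}+\|\nabla v\|_q+1\big)+t^{\min(a,d)}\lessapprox\Delta.
$$

Hence $\|w\|_2^2\lessapprox\Delta$, which completes the proof. ∎

*Proof of Corollary 3.7.* Here $m=2$, so $g=\mathbb E[y\mid x]$. At $q=4/3$, the inequality $\theta<1/2$ is equivalent to $2p^2-17p+16>0$, which holds for $p\ge8$. At $q=3/2$ we have $b<1/2$, so $\theta>1/2$. By continuity, $\theta=1/2$ for some intermediate $q$. For that $q$, we have $a<2$ and $ba=1/2$. Apply Theorem 3.6. ∎

## D Proof of Proposition 3.8

We adapt the harmful-neighborhood argument of Karhadkar et al. (2026). For every $K$ there is $c_K>0$ with the following property. If a function $v$ on the unit cube has $\|D^kv\|_p\le K$ and oscillation at least $\sigma/2$, then

$$
\int\min(1,|v-z|^2)\ge c_K\qquad\text{for every constant }z.
$$

Otherwise, after subtracting constants, there would be such functions $v_j$ tending to $0$ in measure. By compact embedding, we can write $v_j=P_j+w_j$ with $P_j\in\mathcal P$ and a subsequence of $w_j$ converging uniformly. Along it, $P_j$ converges in measure and hence uniformly. So $v_j\to0$ uniformly along this subsequence, contradicting the oscillation bound.

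Since $g$ is uniformly continuous, rescaling gives the following criterion. Suppose an interpolator $f$ satisfies $\int|D^kf|^p\le K'h^{-kp}$ over a union of $cn$ discordant cells. Then the property above applies to at least half of those cells, and $\operatorname{err}(f)\ge c'>0$ for large $n$.

In case 1, the interpolators in (B1) and (B2) satisfy $\mathbb EA(w)^p\le Ch^{-kp}$. For $k=1$ this follows from $\mathbb P(\delta_i<sh)\le Cs^d$ and $p<2d$. For $k\ge2$ it follows from (B3) with $u=p<d$. Since $A(f)\le CA(w)$, Markov's inequality and Lemma 4.1(4) verify the criterion with probability at least $1-\eta-o(1)$.

In case 2, $M$ is bounded and $|f|\le M$ by truncation. Fix a small $s>0$, and put

$$
\varphi(x)=M\Big(1-\frac{4\operatorname{dist}(x,\{x_i:\delta_i<sh\})}{sh}\Big)_+.
$$

Clip $f$ to $[-\varphi,\varphi]$, and add bumps of radius $sh/4$ and height $y_i$ at the other sample points. This interpolator equals $f$ on $\{|f|<\varphi\}$ and has slope at most $C/(sh)$ elsewhere. Minimality gives $\int_{\{\varphi=0\}}|\nabla f|^p\le C(sh)^{-p}$.

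The expected number of cells meeting $\{\varphi>0\}$ is at most $Cns^d$. For small $s$, at least half of the discordant cells therefore avoid this set, with probability at least $1-\eta-o(1)$. The criterion applies to those cells. ∎
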